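# The density of eigenvalues seen from the soft edge, reconstructed from the first gap for irrational β

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gaussian unitary ensemble, the density of states (DOS) seen from the largest eigenvalue is the analytic continuation, to negative distances, of the probability density function (PDF) of the first gap. We ask what becomes of this relation in the Gaussian β-ensemble, both for $N\times N$ matrices and in the soft edge limit. The answer depends on the arithmetic of β. (i) For irrational β, the gap PDF has an asymptotic expansion in the powers $r^{\beta n(n-1)/2+n-2+2j}$. The DOS is recovered by multiplying each term by $(-1)^n$ times the Alexander polynomial of the $(n,n-1)$ torus knot at $e^{i\pi\beta}$. At the soft edge, the series converge for all $r$ if β is not a Liouville number, while the gap series diverges for a dense $G_\delta$ set of β. (ii) For rational β other than the even integers, including $\beta=1$, no linear combination of the reflected branches of the gap PDF gives the DOS once $N$ is large enough.

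## 1. Introduction

The largest eigenvalues of the Gaussian β-ensemble are by now well understood one at a time, but much less is known about their mutual distances. For $\beta>0$, the ordered eigenvalues $\Lambda_1>\dots>\Lambda_N$ have a joint PDF proportional to $\prod_{i<j}(\Lambda_i-\Lambda_j)^\beta e^{-\frac\beta2\sum_i\Lambda_i^2}$. In the edge variables $x_i=\sqrt2N^{1/6}(\Lambda_i-\sqrt{2N})$ it reads

$$
P_{\rm joint}(x)=\frac1Z\,\Delta(x)^\beta e^{-\beta\sum_iW(x_i)},\qquad W(x)=\frac x\epsilon+\frac{\epsilon x^2}4,\qquad \epsilon=N^{-1/3},\tag{1}
$$

with $\Delta(x)=\prod_{i<j}(x_i-x_j)$. For each fixed $k$, the vector $(x_1,\dots,x_k)$ converges in law to the first $k$ points of the Airy$_\beta$ process [3]. We refer to this limit as $N=\infty$.

Let $P_k(r)$ be the PDF of $x_1-x_k$. Perret and Schehr [1,2] described the crowding near the largest eigenvalue by the gap PDF and the DOS,

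$$
p(r)=P_2(r),\qquad \rho(r)=\sum_{k\ge2}P_k(r).\tag{2}
$$

These are their $p_{\rm GAP}$ and $(N-1)\rho_{\rm DOS}$ in edge units, and for $N=\infty$ they are their scaling functions $\tilde p_{\rm typ}$ and $\tilde\rho_{\rm edge}$. Both enter the late time dynamics of the spherical spin glass [4].

In Refs. [1,2] the two quantities are linked by the identity

$$
p(r)=\rho(-r).\tag{3}
$$

For $\beta=2$ the right-hand side is an analytic continuation, so that the law of one spacing encodes the mean density of the whole spectrum. For general β, one can still obtain Eq. (3) by inserting a negative $r$ in the multiple integral for ρ and keeping the absolute values. However, this only defines $\rho(-r)$, and says nothing about the DOS at positive distances. It is thus natural to ask: *can the DOS still be read off from the first gap?*

To state the answer, let $\mathbb L$ be the Riemann surface of $\ln r$, and set

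$$
q=e^{i\pi\beta},\qquad \gamma_n=\beta\frac{n(n-1)}2+n-2,\qquad \theta_n=e^{i\pi\gamma_n},\qquad [a]=\sin\frac{\pi\beta a}2 .
$$

We write $(x;q)_m=\prod_{i=0}^{m-1}(1-xq^i)$, and $\binom ab_q$ for the polynomial $\prod_{i=0}^{b-1}\frac{1-q^{a-i}}{1-q^{i+1}}$.

**Result 1 (any β).** *For $\beta>0$ and $2\le N\le\infty$, the functions $P_k$ and ρ extend holomorphically to $\mathbb L$, where they converge locally uniformly as $N\to\infty$. They satisfy*

$$
P_k(e^{i\pi}r)=\sum_{l\ge k}R_{kl}P_l(r),\qquad R_{kl}=\theta_k\,q^{l-k}\binom{l-2}{k-2}_q .\tag{4}
$$

**Result 2 (irrational β).** *Let β be irrational and $2\le N\le\infty$. There are unique real numbers $c_{n,j}$, with $2\le n\le N$ and $j\ge0$, such that as $r\to0^+$*

$$
p(r)\sim\sum_{n,j}c_{n,j}\,r^{\gamma_n+2j},\qquad
\rho(r)\sim\sum_{n,j}(-1)^n\mathcal A_n\,c_{n,j}\,r^{\gamma_n+2j},\qquad
\mathcal A_n=\frac{[1]\,[n(n-1)]}{[n]\,[n-1]} .\tag{5}
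$$

*The expansion of $P_k$ is obtained in the same way, with the multiplier*

$$
V_{kn}=\prod_{i=2}^{k-1}\Big(1-\frac{\mu_n}{\mu_i}\Big),\qquad \mu_n=[n][n-1].\tag{6}
$$

*Moreover:*

*(a) Each of $p$, ρ and $P_k$ is the only function with its expansion that is holomorphic on $\mathbb L$ and bounded on $\Omega=\{|r|\le1,\ |\arg r|\le1/|r|\}$.*

*(b) The series converge absolutely to these functions on all of $\mathbb L$ if $N<\infty$. They do so for $N=\infty$ if there is a $C$ such that*

$$
|\sin(\pi\beta k/2)|\ge e^{-Ck}\quad\text{for all }k\ge1,\tag{7}
$$

*in particular if β is not a Liouville number.*

*(c) For $N=\infty$ and β in a dense $G_\delta$ set of irrationals, the series for $p$ diverges at every $r>0$.*

The multipliers do not depend on $N$. One recognizes in $\mathcal A_n$ the symmetrized Alexander polynomial of the $(n,n-1)$ torus knot, evaluated at $q$. The first values are

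$$
\mathcal A_2=1,\qquad \mathcal A_3=2\cos\pi\beta-1,\qquad \mathcal A_4=2\cos3\pi\beta-2\cos2\pi\beta+1 .
$$

When β tends to an even integer, all the $\mathcal A_n$ tend to 1 and the rule (5) reduces to $r\to-r$.

**Result 3 (rational β).** *For $3\le N\le\infty$ and $\beta>0$, Eq. (3) holds as an analytic continuation if and only if β is an even integer. For any other rational β, let $d\ge2$ be the order of the root of unity $q$. If $2d\le N\le\infty$, then ρ is not a linear combination, with constant coefficients, of the branches $p(e^{i\pi m}r)$, $m\in\mathbb Z$. Finally, for rational β with denominator $b$ and $2\le N\le\infty$,*

$$
p(r)=F_0(r^{1/b})+F_1(r^{1/b})\ln r,\qquad F_0,F_1\ \text{entire}.\tag{8}
$$

Earlier exact results on $p$ and ρ concern $\beta=2$, where Painlevé representations are available [2,5] and the tails of the gap were recently established rigorously [6]. For general β, Ref. [1] gives the leading behavior $r^\beta$ by heuristic arguments. The recent work [7] treats individual points of Airy$_\beta$ and spacings in the bulk.

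The closest work in method is that of Forrester and Rains [8]. Building on Dotsenko and Fateev [9], they computed the connection matrices of Selberg integrals with finitely many variables, and noted that the monodromy reduces at rational β. Our ratio $V_{kn}/V_{nn}$ is a special case of the matrix in their Proposition 4. It is also well known that $q$-binomials appear when contours are braided [10]. What is added here is the relation between the gap and the DOS, the closed form (5), the obstruction at rational β, and all the statements at $N=\infty$. Two further ideas are borrowed from Refs. [11] and [12], as indicated below.

## 2. A half-turn around the origin for finite $N$

For real $u_1>\dots>u_{N-k}$, let $\phi_u(z)=e^{-W(z)}\prod_i(z-u_i)$. For ${\rm Im}\,z\ge0$ we set $\phi_u(z)^\beta=e^{-\beta W(z)}\prod_i(z-u_i)^\beta$, with all arguments in $[0,\pi]$. Define

$$
\Phi_k(z_1,\dots,z_k;y)=\frac1Z\int_{y>u_1>\dots>u_{N-k}}\prod_{j=1}^k\phi_u(z_j)^\beta\;\Delta(u)^\beta e^{-\beta\sum_iW(u_i)}\,du .
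$$

Substituting $x_j=y+rt_j$ for $j\le k$ in Eq. (1) gives

$$
P_k(r)=r^{\gamma_k}H_k(r),\qquad H_k(r)=\int_{\mathbb R}dy\int_{1=t_1>\dots>t_k=0}\Delta(t)^\beta\,\Phi_k(y+rt;y)\,dt_2\cdots dt_{k-1}.\tag{9}
$$

Locally uniformly in $r$, the integrand is dominated by a polynomial times a Gaussian. Hence $H_k$ is holomorphic for ${\rm Im}\,r>0$ and continuous for ${\rm Im}\,r\ge0$.

We now evaluate $r^{\gamma_k}H_k(-r)$ for $r>0$. The points $z_j=y-rt_j$ run from $z_1=y-r$ up to $z_k=y$, and $y$ is the largest of all $N$ points. Split the integral according to the number $l-k$ of the $u_i$ that lie in $(y-r,y)$, and according to how they interleave with $z_2,\dots,z_{k-1}$.

On each piece, $y-r$ is the $l$-th largest point, so the modulus of the integrand integrates to $P_l(r)$. The phase is a factor $q$ for each pair with $u_i>z_j$. The point $z_1$ gives $q^{l-k}$, and $z_k$ gives 1. The remaining pairs are the inversions of the interleaving, whose generating function is $\binom{l-2}{k-2}_q$. Multiplying by $\theta_k$, we obtain Eq. (4) for $r>0$.

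Let $P=(P_k)$ be the column vector of the densities. On the sector $m\pi\le\arg r\le(m+1)\pi$, with $m\ge0$, we set $P(r)=R^mP(e^{-i\pi m}r)$. These definitions agree on common rays, so $P$ is holomorphic by Morera's theorem. Schwarz reflection extends it to $\arg r<0$, and Eq. (4) then holds on all of $\mathbb L$.

Since $|R_{kl}|\le\binom{l-2}{k-2}$, the binomial theorem gives

$$
\sum_k|(R^m)_{kl}|\le(m+1)^{l-2}.\tag{10}
$$

## 3. The edge scaling regime

We shall prove that for all $a,L>0$ there is a constant $C_{a,L}$, independent of $N$ and $k$, such that

$$
|P_k(r)|\le C_{a,L}\,e^{-ak^2}|r|^{\gamma_k}\qquad\text{for }|r|\le L,\ |\arg r|\le L .\tag{11}
$$

In this section $C$ denotes a constant that depends only on β. We use two known facts about $N=\infty$. First, $\ln\Pr(x_1>t)\sim-\frac23\beta t^{3/2}$ and $\ln\Pr(x_1<-t)\sim-\frac1{24}\beta t^3$ as $t\to\infty$ [3]. Second, $x_k=O(k^{2/3})$ almost surely [13].

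### 3.1 Three estimates for finite $N$

Fix $\zeta=y+iL$, with $y$ real and $L\ge1$.

**The Stieltjes transform.** This step follows the moment method of Bourgade, Mody and Pain [11]. Put

$$
S=\sum_{i=1}^N\frac1{\zeta-x_i}-W'(\zeta),\qquad U=W'(\zeta)^2-N\epsilon=\zeta+\frac{\epsilon^2\zeta^2}4,
$$

and let $T=L|S|$, $h=L|U|^{1/2}$ and $Y=L^2(S^2-U)$. The imaginary part of $S$ gives

$$
L^2\Big(\sum_i|\zeta-x_i|^{-2}+\frac\epsilon2\Big)\le T .\tag{12}
$$

Let $G$ be a smooth symmetric function, bounded together with its gradient. Integration by parts against the symmetrized density (1) yields

$$
\Big\langle\Big(\frac\beta2(S^2-U)+\Big(1-\frac\beta2\Big)\sum_i\frac1{(\zeta-x_i)^2}\Big)G+\sum_i\frac{\partial_iG}{\zeta-x_i}\Big\rangle=0 .
$$

We take $G=Y^{m-1}\overline Y^{\,m}$. Using $|\partial_iY|=2LT|\zeta-x_i|^{-2}$, the bound $|\zeta-x_i|\ge L$ and Eq. (12), we find

$$
\tfrac\beta2\langle|Y|^{2m}\rangle\le|1-\tfrac\beta2|\,\langle T|Y|^{2m-1}\rangle+4m\,\langle T^2|Y|^{2m-2}\rangle .
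$$

Let $\eta=\langle|Y|^{2m}\rangle^{1/2m}$, and note that $T^2\le|Y|+h^2$. If $\eta>h^2$, Hölder's inequality gives $\eta^2\le C\eta^{3/2}+Cm\eta$, so that $\eta\le Cm$. In all cases, therefore, $\langle T^m\rangle^{1/m}\le C(h+\sqrt m)$. Summing the exponential series, we obtain

$$
\langle e^{\tau T}\rangle\le e^{C(\tau h+\tau^2)},\qquad\tau\ge1 .\tag{13}
$$

**Moving one eigenvalue.** Suppose that all $u_i\le y$, and let $T_u=L|\phi_u'(\zeta)/\phi_u(\zeta)|$. Let $z\in\mathbb C$ and the real number $v\ge y+L$ both lie within a distance $ML$ of ζ, where $M\ge1$. Then

$$
|\phi_u(z)|\le e^{4M^2T_u}\,\phi_u(v).\tag{14}
$$

To see this, apply $\ln|1+w|\le{\rm Re}\,w+\frac12|w|^2$ to $w=(z-\zeta)/(\zeta-u_i)$, and use Eq. (12) for the points $u_i$. This gives $\ln|\phi_u(z)/\phi_u(\zeta)|\le(M+\frac12M^2)T_u$.

For $w=(v-\zeta)/(\zeta-u_i)$ we have $|1+w|\ge1$. The same inequality, applied to $-w/(1+w)$, then gives $-\ln|1+w|\le-{\rm Re}\,w+\frac32|w|^2$. Hence $\ln|\phi_u(\zeta)/\phi_u(v)|\le(M+\frac32M^2)T_u$, and Eq. (14) follows.

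If $u$ consists of all but $k$ of the $x_i$, we also have $T_u\le T+k$.

**The tails of $x_1$.** For every $a>0$, uniformly in $N$ and $t\ge0$,

$$
\Pr(|x_1|\ge t)\le C_a\,e^{-at-\beta\epsilon t^2/16}.\tag{15}
$$

Indeed, the density (1) is log-concave, so both tails of $x_1$ are log-concave functions of $t$ [14]. Their limits are positive and decay faster than any exponential. For large $N$, the logarithm of each tail thus has a chord of slope less than $-2a$ over some fixed interval. Concavity then gives the bound $C_ae^{-2at}$. This bound also holds for the finitely many remaining $N$, whose tails are Gaussian.

Next, the Hessian of $-\ln P_{\rm joint}$ is at least $\beta\epsilon/2$ on a convex domain. Gaussian concentration [15] gives $\Pr(|x_1-\langle x_1\rangle|\ge t)\le2e^{-\beta\epsilon t^2/4}$. Since $\langle x_1\rangle$ is bounded, $\Pr(|x_1|\ge t)\le Ce^{-\beta\epsilon t^2/8}$. The geometric mean of the two bounds is Eq. (15).

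### 3.2 The upper bound and the large $N$ limit

Let $s_k=\int_{1>v_1>\dots>v_k>0}\Delta(v)^\beta dv$. Confine the $v_j$ to equally spaced intervals of length $1/2k$, so that $|v_i-v_j|\ge|i-j|/2k$. Since $(2k)^m/m!\le e^{2k}$, this shows that $s_k\ge e^{-Ck^2}$.

Let $|z_j-y|\le L$. We use Eq. (14), with $M=3$, to replace each $z_j$ in $\Phi_k$ by a point $v_j\in[y+L,y+2L]$. We then multiply by $\Delta(v)^\beta$ and integrate over the ordered $v_j$. This restores the density (1):

$$
L^{\beta k(k-1)/2+k}s_k\,|\Phi_k(z;y)|\le\big\langle e^{36\beta k(T+k)}\,\mathbf 1_{y+L\le x_1\le y+2L}\big\rangle\le e^{Ck^2+Ckh}\,\Pr(|x_1|\ge|y|-2L)^{1/2}.
$$

The last step uses the Cauchy–Schwarz inequality and Eq. (13).

We have $h\le L|\zeta|^{1/2}+L\epsilon|\zeta|$, and $\epsilon k^2\le k^{5/3}$ because $k\le N$. The arithmetic-geometric mean inequality therefore gives

$$
Ckh\le2k^2+C_L(1+|y|)+\beta\epsilon y^2/64 .
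$$

By Eq. (15), with $a$ large, the integral over $y$ is bounded uniformly in $N$. The integral of $\Delta(t)^\beta$ in Eq. (9) is at most 1. Hence

$$
|H_k(r)|\le C_L\exp\Big[\Big(C-\frac\beta4\ln L\Big)k^2\Big],\qquad|r|\le L,\quad{\rm Im}\,r\ge0 .
$$

As $L$ can be taken arbitrarily large, this proves Eq. (11) for $0\le\arg r\le\pi$. The other sectors follow from Eq. (10).

By Montel's theorem, the $P_k$ have locally uniform subsequential limits on $\mathbb L$ as $N\to\infty$. By convergence in law, each limit coincides on $r>0$ with the PDF of $x_1-x_k$ for Airy$_\beta$; an atom at 0 is excluded by Eq. (11). The limit is therefore unique. The bound (11) also lets us pass to the limit in the sums (2) and (4), which proves Result 1.

### 3.3 A lower bound

For $N=\infty$ we also have

$$
P_k(r)\ge e^{-Ck^4}r^{\gamma_k},\qquad0<r\le1 .\tag{16}
$$

Take $\zeta=y_0+i$. By Eq. (13) and the growth of $x_k$ recalled above, we can choose $y_0$ and $K\ge2$, independent of $k$, such that the event

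$$
\{x_1<y_0,\ \ x_k>y_0-Kk,\ \ T\le K\}
$$

has probability at least $\frac12$ for each $k$ and all large $N$.

On this event we apply Eq. (14) with $u=(x_{k+1},\dots,x_N)$ and $M=Kk+1$. It gives $\phi_u(x_j)\le e^{Ck^3}\phi_u(v_j)$ for $j\le k$ and any $v_j\in[y_0+1,y_0+3]$. Integrating the density (1) over the event, we get $\frac12\le e^{Ck^4}\Phi_k(v;y_0)$.

Now $\Phi_k(v;y)$ increases with $y$ as long as $y\le\min_jv_j$, and the integral of $\Delta(t)^\beta$ in Eq. (9) is at least $s_k$. Restricting Eq. (9) to $y_0+1\le y\le y_0+2$ and letting $N\to\infty$ gives Eq. (16).

For finite $N$ it is clear that $H_k(0)>0$. Thus, for every $N\le\infty$, the $P_l$ are *linearly independent*: if $\sum_lb_lP_l=0$ and the $b_l$ grow at most exponentially, then all the $b_l$ vanish. Indeed, the first nonzero term would dominate the sum as $r\to0$.

## 4. The density of states and the gap for an irrational value of β

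### 4.1 Diagonalizing the half-turn

The identity $\mu_k-\mu_n=[k-n][k+n-1]$ shows that $\mu_2,\mu_3,\dots$ are distinct and nonzero. The matrix $V$ in Eq. (6) is therefore upper triangular and invertible, with $V_{2n}=1$. The same identity gives

$$
V_{kn}=\frac{(q^{2-n};q)_{k-2}\,(q^{n+1};q)_{k-2}}{(q;q)_{k-2}\,(q^2;q)_{k-2}} .
$$

We recall the $q$-Chu–Vandermonde sum [16],

$$
\sum_{m=0}^s\frac{(q^{-s};q)_m(x;q)_m}{(q;q)_m(z;q)_m}\,q^m=\frac{(z/x;q)_s}{(z;q)_s}\,x^s .
$$

Taking $s=n-k$, $x=q^{k+n-1}$ and $z=q^k$, we find

$$
\sum_lR_{kl}V_{ln}=\theta_kV_{kn}\sum_{m=0}^{n-k}\frac{(q^{k-n};q)_m(q^{k+n-1};q)_m}{(q;q)_m(q^k;q)_m}\,q^m=\theta_kV_{kn}\prod_{i=k}^{n-1}(-q^i)=\theta_nV_{kn}.\tag{17}
$$

The columns of $V$ are thus eigenvectors of $R$.

The DOS requires their sums. Equation (6) gives

$$
\mu_nV_{kn}=\mu_k(V_{kn}-V_{k+1,n}).\tag{18}
$$

We sum this by parts, using $\mu_1=0$ and $\mu_k-\mu_{k-1}=[1]\,{\rm Im}\,q^{k-1}$. Since $V$ is real and $q^{k-1}=R_{2k}$, the first row of Eq. (17) yields

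$$
\mu_n\sum_kV_{kn}=[1]\,{\rm Im}\sum_kR_{2k}V_{kn}=[1]\,{\rm Im}\,\theta_n,\qquad\text{that is,}\qquad\sum_kV_{kn}=(-1)^n\mathcal A_n .\tag{19}
$$

Finally, $V_{kn}$ is a Newton interpolation polynomial, with nodes $\mu_2,\mu_3,\dots$, evaluated at $\mu_n$. The inverse of $V$ is therefore given by divided differences:

$$
(V^{-1})_{nk}=\frac{\prod_{i=2}^{k-1}\mu_i}{\prod_{2\le i\le k,\ i\ne n}(\mu_i-\mu_n)},\qquad k\ge n .\tag{20}
$$

### 4.2 Convergent expansions

Assume that $N<\infty$, or that Eq. (7) holds. In the second case, Eqs. (6) and (20) show that $|V_{kn}|$ and $|(V^{-1})_{nk}|$ are at most $e^{Ck^2}$. The functions

$$
g_n=\sum_{k\ge n}(V^{-1})_{nk}P_k
$$

then obey the bound (11), and all the sums below can be rearranged. Equations (4) and (17) give $g_n(e^{i\pi}r)=\theta_ng_n(r)$.

Hence $r^{-\gamma_n}g_n(r)$ is a single-valued function of $r^2$, bounded near 0, and so it is entire. Call its Taylor coefficients $c_{n,j}$. Cauchy's inequalities give $|c_{n,j}|\le C_{a,L}e^{-an^2}L^{-2j}$ for all $a$ and $L$. Since $P_k=\sum_nV_{kn}g_n$, Eq. (19) gives

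$$
p=\sum_ng_n,\qquad\rho=\sum_n(-1)^n\mathcal A_n\,g_n .
$$

This proves part (b) of Result 2.

Note that $p(e^{i\pi m}r)=\sum_n\theta_n^mg_n(r)$, and that the $\theta_n$ are distinct. For finite $N$, choose a polynomial $\sum_mf_mX^m$ that takes the value $(-1)^n\mathcal A_n$ at $\theta_n$ for $2\le n\le N$. Then

$$
\rho(r)=\sum_mf_m\,p(e^{i\pi m}r).\tag{21}
$$

### 4.3 Asymptotic behaviors for any irrational β

Now let $N=\infty$, without assuming Eq. (7). For $n\le M$ we use the truncated sums $g_n^M=\sum_{k=n}^M(V^{-1})_{nk}P_k$. By Eqs. (4), (11) and (17),

$$
g_n^M(e^{i\pi}r)=\theta_ng_n^M(r)+O(|r|^{\gamma_{M+1}})
$$

in bounded sectors. Consider $E(w)=r^{-\gamma_n}g_n^M(r)$, with $w=r^2$, on the unit disc cut along $[-1,0]$. It is bounded, and its jump across the cut is $J(t)=O(|t|^\kappa)$, where $\kappa=(\gamma_{M+1}-\gamma_n)/2$.

By Cauchy's formula, $E$ differs from $\frac1{2\pi i}\int_{-1}^0\frac{J(t)}{t-w}dt$ by a function holomorphic in the disc. For $w>0$ and $s=\lceil\kappa\rceil-1$ we insert

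$$
\frac1{t-w}=\sum_{j<s}\frac{w^j}{t^{j+1}}+\frac{w^s}{t^s(t-w)} .
$$

Since $|t-w|\ge|t|$ and $s<\kappa$, all the integrals converge and the remainder is $O(w^s)$. Thus $g_n^M(r)$ equals $r^{\gamma_n}$ times a polynomial in $r^2$, up to $O(r^{\gamma_{M+1}-2})$.

For $k\le M$ we have

$$
P_k=\sum_{n\le M}V_{kn}\,g_n^M,\qquad\rho=\sum_{n\le M}(-1)^n\mathcal A_n\,g_n^M+O(r^{\gamma_{M+1}}).
$$

The exponents $\gamma_n+2j$ are all distinct. The coefficients can therefore be identified from $p=P_2$, and they do not depend on $M$. This proves the expansions (5) and (6).

For part (a) we use an argument of Ilyashenko [12]. If $r\in\Omega$ and $m\pi\le|\arg r|\le(m+1)\pi$, then $(m+1)|r|\le2$. Since $\gamma_l\ge l-2$, Eqs. (10) and (11) give $\sum_k|P_k(r)|\le C\sum_l2^le^{-l^2}$. All our functions are thus bounded on Ω.

Let $f$ be the difference of two such functions with the same expansion. For ${\rm Re}\,w\ge0$, put $\psi=w+2\sqrt{w+1}$ and $\sigma=|w+1|^{1/2}$. Then ${\rm Re}\,\psi\ge\sqrt2\sigma$ and $|{\rm Im}\,\psi|\le\sigma^2+\sqrt2\sigma\le e^{\sqrt2\sigma}$, so that $e^{-\psi}\in\Omega$.

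The function $F(w)=f(e^{-\psi})$ is therefore bounded, and it decays faster than any exponential on the positive axis. We apply the Phragmén–Lindelöf principle to $e^{mw}F(w)$, first in each quadrant and then in the half-plane. It gives $|e^{mw}F(w)|\le\sup|F|$ for every $m$. Hence $f=0$.

### 4.4 Small divisors

At $N=\infty$, some arithmetic condition is needed for convergence. The leading term of $P_n$ is $V_{nn}c_{n,0}r^{\gamma_n}$, so Eq. (16) gives

$$
|c_{n,0}|\ge\frac{e^{-Cn^4}}{|V_{nn}|},\qquad|V_{nn}|=\prod_{i=2}^{n-1}\left|\frac{[n+i-1]}{[i]}\right| .
$$

Let $n+1\ge5$ be prime, and let $\beta_0=2m/(n+1)$, where $m$ is not a multiple of $n+1$. At $\beta_0$ the factor $[n+1]$ vanishes and no denominator does. Hence $|V_{nn}|<e^{-n^5}$ in a neighborhood of $\beta_0$.

For every $n_0$, the union of these neighborhoods over $n\ge n_0$ is open and dense in $(0,\infty)$. By Baire's theorem, the irrationals that lie in all these unions form a dense $G_\delta$ set. For such β we have $|c_{n,0}|\ge e^{n^5-Cn^4}$ infinitely often. Since $\gamma_n=O(n^2)$, the terms $c_{n,0}r^{\gamma_n}$ are unbounded for every $r>0$. This proves part (c).

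## 5. The density of states and the gap for a rational value of β

For any β, the $q$-binomial theorem [16] gives the action of $R$ on a geometric row vector:

$$
\sum_k\xi^{k-2}R_{kl}=q^{l-1}(q\xi;q)_{l-2}.\tag{22}
$$

Taking $\xi=0$ and $\xi=1$, we obtain

$$
p(e^{i\pi}r)=\sum_lq^{l-1}P_l(r),\qquad\rho(e^{i\pi}r)=qP_2(r)+q^2(1-q)P_3(r)+\cdots .
$$

For even β we have $q=1$. The half-turn then exchanges $p$ and ρ, so both are entire and Eq. (3) holds. If $q\ne1$ and $N\ge3$, linear independence shows that $\rho(e^{\pm i\pi}r)$ is not even proportional to $p(r)$.

### 5.1 A missing Fourier mode

Let $q$ have order $d\ge2$. We consider two spaces of row vectors $(b_l)_{l\ge2}$:

- $\mathcal F$, the vectors supported on $2\le l\le d$;
- $\mathcal G$, the span of the vectors $(q^{jl})_l$ for $1\le j\le d-1$, that is, the $d$-periodic vectors of mean zero.

Right multiplication by $R$ maps each of these spaces into the other. Indeed, for $k\le d$ we have $(q;q)_{k-2}\ne0$. The $k$-th row of $R$ is then proportional to $q^l\prod_{i=2}^{k-1}(1-q^{l-i})$, which lies in $\mathcal G$. Conversely, for $\xi=q^j$ with $1\le j\le d-1$, the right-hand side of Eq. (22) contains the factor $1-q^d=0$ whenever $l>d$.

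The gap corresponds to $(1,0,0,\dots)\in\mathcal F$, and both spaces are stable under complex conjugation. Any linear combination of the branches $p(e^{i\pi m}r)$, $m\in\mathbb Z$, therefore has the form $\sum_lb_lP_l$ with $(b_l)\in\mathcal F+\mathcal G$. Every such vector satisfies

$$
b_{d+1}+\dots+b_{2d}=0 .
$$

The DOS corresponds to the constant vector, for which this sum equals $d$. By linear independence, it is not such a combination when $N\ge2d$.

For instance, for $\beta=1$ one has $-p(-r)=P_2(r)-P_3(r)+P_4(r)-\cdots$. This gives $\rho(r)=2p(r)+p(-r)$ for $N=3$, and no formula of this type exists for $N\ge4$.

### 5.2 At most one logarithm

Let $R_d$ be the block of $R$ with indices $2,\dots,d$. Since $R^2$ preserves $\mathcal F$, a full turn acts on $(P_2,\dots,P_d)$ by the matrix $R_d^2$.

Let $D$ be the bidiagonal matrix of the same size, with $D_{kk}=\mu_k$ and $D_{k,k+1}=-\mu_k$. For irrational β, Eqs. (17) and (18) show that $V$ diagonalizes both blocks, so they commute. By continuity, they also commute at our rational β.

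At this β, two distinct indices satisfy $\mu_k=\mu_n$ only if $k+n=d+1$. The generalized eigenspaces of $D$, which $R_d$ preserves, thus have dimension at most 2. If $b$ is the denominator of β, the triangular matrix $R_d^{2b}$ has diagonal entries $\theta_k^{2b}=1$. Hence $(R_d^{2b}-1)^2=0$.

It follows that

$$
f_1(r)=\frac{p(e^{2\pi ib}r)-p(r)}{2\pi ib},\qquad f_0(r)=p(r)-f_1(r)\ln r
$$

are invariant under $r\to e^{2\pi ib}r$. They are bounded near 0 by Eq. (11), so they are entire functions of $r^{1/b}$. This proves Eq. (8) and completes the proof of Result 3.

## 6. Conclusion

We have shown that the identity (3) is the case $q=1$ of the half-turn formula (4), which holds for every $\beta>0$ and survives the soft edge limit. For irrational β, the first gap encodes the DOS and the law of every distance $x_1-x_k$, through explicit multipliers that do not depend on $N$. Combining Eq. (21) with Result 3, the DOS is a linear combination of the reflected branches of the gap PDF, for every finite $N$, exactly when β is irrational or an even integer.

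We have not computed the coefficients $c_{n,j}$ themselves, and we do not claim that the condition (7) is sharp. It would be interesting to find the exact arithmetic condition for convergence, and a topological reason for the appearance of torus knots in Eq. (5).
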